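# Sparse Covariance Estimation under a Misspecified Condition Number Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust and well-conditioned sparse (RWS) estimator of Wang and Ma (2025) combines an $L_1$ penalty and a bound $\kappa$ on the condition number in one convex program. Its theory assumes that the true covariance matrix obeys the bound. We ask what happens when it does not. Thresholding followed by projection still recovers the nearest well-conditioned matrix at the usual rate $s\log p/n$, in squared Frobenius loss per row, where $s$ is the number of nonzero entries in a row. The joint estimator is much slower. At the usual penalty level, its worst-case rate for bandwidth $b$ is exactly $(b\log p/n)^{3/4}$. For general sparsity it is exactly $(\log s/\log n)^3$, provided the eigenvalues do not accumulate at the truncation levels. Without that proviso, it is uniformly consistent if and only if $\log s=o(\log n)$. A tiny violation can do great harm: for $s=n^a$, there are matrices within $n^{-1/2}$ of the constraint set that RWS, applied to the sample covariance, estimates with loss at least of order $\kappa^{-2}$ for every penalty level. The proofs include a sharp off-diagonal decay bound for nonsmooth functions of banded matrices that needs no spectral gap.

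## 1 Introduction

When the dimension $p$ exceeds the sample size $n$, a covariance matrix can be estimated accurately only under structural assumptions. If each row has at most $s$ nonzero entries, thresholding attains the minimax rate $s\log p/n$ in squared Frobenius loss per row (Bickel and Levina, 2008; Rothman et al., 2009; Cai and Zhou, 2012). The rate extends to heavy-tailed data when a robust pilot estimator replaces the sample covariance matrix (Avella-Medina et al., 2018).

A thresholded matrix may be indefinite or nearly singular. One remedy is to correct it afterwards, by projection (Cai and Zhou, 2012) or by linear shrinkage (Choi et al., 2019). Another is to put a spectral constraint into the penalized problem itself (Xue et al., 2012; Liu et al., 2014). When the estimate is to be inverted, the natural constraint is a bound on the condition number (Won et al., 2013; Oh et al., 2015). Wang and Ma (2025) combine this constraint with an $L_1$ penalty and a robust pilot, and show that the resulting RWS estimator keeps the thresholding rate.

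Their analysis requires the true matrix to be feasible. Every covariance matrix is positive semidefinite, but a condition number bound is chosen for numerical reasons, and the truth need not respect it. In the discriminant analysis experiment of Wang and Ma, the true condition number is $1.77\times10^4$ and the best result is obtained with $\kappa=10^3$. In that situation the best that any feasible estimator can do is to recover the well-conditioned matrix nearest to the truth. Does RWS recover it, and how fast?

We answer this question with matching upper and lower bounds. The joint estimator loses a power of $n$ on banded matrices, converges only logarithmically on general sparse matrices, and can be inconsistent when $s$ is any positive power of $n$. Thresholding followed by projection, which gives a dense estimate, suffers none of these losses.

We use the following notation. For $p\times p$ Hermitian matrices, all sums are taken per row:
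$$\langle A,B\rangle=\frac1p\operatorname{Tr}(AB),\qquad \|A\|^2=\frac1p\|A\|_F^2,\qquad \|A\|_1=\frac1p\sum_{i\ne j}|a_{ij}|.$$
Distances refer to $\|\cdot\|$. We write $\|A\|_{\rm op}$ for the spectral norm, $\|A\|_{\max}$ for the largest absolute entry, $\gamma_{\min}(A)$ and $\gamma_{\max}(A)$ for the extreme eigenvalues, and $A\circ B$ for the entrywise product. The positive constants $c$ and $C$ may change from line to line.

## 2 The RWS estimator under a misspecified bound

### 2.1 Related works and motivation

Let $\Sigma^*$ be the true covariance matrix and $\tilde\Sigma_n$ a symmetric pilot estimator. For $\kappa\ge1$, consider the closed convex cone
$$\mathcal C_\kappa=\{A: uI\preceq A\preceq\kappa uI\text{ for some }u\ge0\}.$$
The RWS estimator is
$$\hat\Sigma=\operatorname*{argmin}_{A\in\mathcal C_\kappa}\ \tfrac12\|A-\tilde\Sigma_n\|^2+\lambda\|A\|_1. \tag{2.1}$$
We compare it with the *two-step estimator* $\check\Sigma$, which soft-thresholds the off-diagonal entries of $\tilde\Sigma_n$ at level $\lambda$ and projects the result onto $\mathcal C_\kappa$.

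**Condition 1.** $\|\tilde\Sigma_n-\Sigma^*\|_{\max}\le\lambda/2$.

With the usual choice $\lambda=C_0\sqrt{\log p/n}$, for large $C_0$ and $\log p=o(n)$, this holds with probability tending to one for the Gaussian sample covariance matrix. Under bounded fourth moments it holds for the Huber and median-of-means pilots (Avella-Medina et al., 2018). Our theorems are deterministic, so they apply on any such event.

We study two classes of positive semidefinite matrices with $\|\Sigma^*\|_{\rm op}\le1$:

- $\mathcal U(s)$, for $s\ge2$, contains those with at most $s$ nonzero entries in each row.
- $\mathcal B(b)$, for $b\ge1$, contains those with $\sigma^*_{ij}=0$ whenever $|i-j|>b$.

Let $\Sigma_\kappa$ be the projection of $\Sigma^*$ onto $\mathcal C_\kappa$. It truncates the eigenvalues $\gamma_i$ of $\Sigma^*$ (Tanaka and Nakata, 2014; Wang, 2021):
$$\Sigma_\kappa=f(\Sigma^*),\qquad f(x)=\min\{\max(x,\alpha),\beta\}.$$
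If $\Sigma^*\in\mathcal C_\kappa$, we take $\alpha$ and $\beta$ to be its extreme eigenvalues. Otherwise $\beta=\kappa\alpha$, and $\alpha$ is the unique root of
$$\sum_i(\alpha-\gamma_i)_+=\kappa\sum_i(\gamma_i-\kappa\alpha)_+. \tag{2.2}$$
This is the stationarity equation for the squared distance to $\{\alpha I\preceq A\preceq\kappa\alpha I\}$. In both cases $0\le\alpha\le\beta\le1$.

The *excess loss* of $A\in\mathcal C_\kappa$ is
$$\mathcal E(A)=\|A-\Sigma^*\|^2-\|\Sigma_\kappa-\Sigma^*\|^2\ \ge\ \|A-\Sigma_\kappa\|^2,$$
where the inequality holds by convexity. We bound the left side from above and the right side from below, so the rates apply to both.

The analyses of Xue et al. (2012), Liu et al. (2014) and Wang and Ma (2025) use $\Sigma^*$ as a feasible point. For an arbitrary feasible point there is an oracle inequality of a standard type; compare Rigollet and Tsybakov (2012) for the unconstrained case.

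**Lemma 2.1.** *Under Condition 1, every $A\in\mathcal C_\kappa$ satisfies*
$$\mathcal E(\hat\Sigma)\le\mathcal E(A)+4\lambda^2+\frac4p\sum_{i\ne j}\min\{\lambda^2,\lambda|a_{ij}|\}. \tag{2.3}$$
*If also $\Sigma^*\in\mathcal U(s)$, then $\mathcal E(\check\Sigma)\le4s\lambda^2$.*

*Proof.* See Appendix A. ∎

If $\Sigma^*$ is feasible, the choice $A=\Sigma^*$ recovers the known rate $s\lambda^2$. Otherwise $\Sigma_\kappa$ is typically dense, and the penalty and the constraint pull in different directions. A related conflict is known for entrywise thresholding rules that must preserve positivity (Guillot and Rajaratnam, 2012; Damase and Pascoe, 2026). To our knowledge, the rate of (2.1) has not been studied for an infeasible $\Sigma^*$.

### 2.2 Upper bounds

We first need to know how fast the entries of $\Sigma_\kappa$ decay. The classical bounds for functions of banded matrices rest on uniform polynomial approximation (Benzi et al., 2013). For a function with a corner, that method gives $k^{-2}$ in the next statement. The true order is $k^{-3}$, wherever the eigenvalues lie.

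**Proposition 2.2.** *Let $H$ be real symmetric with bandwidth $b$ and $\|H\|_{\rm op}\le1$. Let $\phi$ be a Lipschitz function on $[-1,1]$ whose derivative has total variation $v$. There is an absolute constant $C$ such that, for every integer $k\ge1$,*
$$\frac1p\sum_{|i-j|>kb}\phi(H)_{ij}^2\le\frac{Cv^2}{k^3}.$$

*Proof.* See Appendix B. ∎

The exponent is sharp by (D.1) below. The main step of the proof is a finite-dimensional relative of the sum rule for the conductivity measure (Klein and Müller, 2008).

For general sparsity patterns, the relevant quantity is
$$\ell=\frac{\log s}{\log n}.$$

**Condition 2.** There is $K\ge1$ such that, for every $t\ge\ell$, the proportion of eigenvalues of $\Sigma^*$ within distance $t$ of $\{\alpha,\beta\}$ is at most $Kt$.

This asks for a bounded eigenvalue density near the two truncation levels, and only at the coarse resolution $\ell$.

**Theorem 2.3.** *Suppose Condition 1 holds. The following bounds are uniform in $\kappa\ge1$ and $p$.*

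1. *If $\Sigma^*\in\mathcal B(b)$ and $b\lambda^2\le1$, then $\mathcal E(\hat\Sigma)\le C(b\lambda^2)^{3/4}$.*
2. *If $\Sigma^*\in\mathcal U(s)$ and $\lambda\le n^{-\eta}$ for some $\eta\in(0,1]$, then $\mathcal E(\hat\Sigma)\le C_\eta\ell^2$. Under Condition 2, $\mathcal E(\hat\Sigma)\le C_\eta K\ell^3$.*
3. *If $\Sigma^*\in\mathcal U(s)$, then $\|\hat\Sigma-\Sigma^*\|^2\le\kappa^{-2}+4s\lambda^2$.*

*Proof.* See Appendix C. ∎

### 2.3 Lower bounds

For $\mathcal U(s)$, our lower bounds cover all of the following estimates at once.

**Condition 3.** The matrix $A\in\mathcal C_\kappa$ is one of the following.

- (a) An RWS estimate with any bound $\kappa'\in[1,\kappa]$ and any $\lambda\ge n^{-1/2}$ for which Condition 1 holds.
- (b) An RWS estimate with any bound $\kappa'\in[1,\kappa]$ and any $\lambda\ge0$, whose pilot is the sample covariance matrix of $n$ observations and has trace at most $2p$.
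- (c) Any member of $\mathcal C_\kappa$ with at most $np$ nonzero entries.

The tuning parameters may depend on the data, and even on $\Sigma^*$. For Gaussian data, Chebyshev's inequality shows that the trace bound in (b) holds with probability at least $1-2/(np)$.

**Theorem 2.4.** *Fix $1<\kappa<\kappa^*<\infty$. There are constants $c,C,K$, depending only on $\kappa$ and $\kappa^*$, with the following properties.*

1. *Let $b\ge2$, $0<b\lambda_0^2\le1$ and $p\ge Cb(b\lambda_0^2)^{-1/4}$. There is $\Sigma^*\in\mathcal B(b)\cap\mathcal C_{\kappa^*}$ such that, for every pilot and every $\lambda\ge\lambda_0>0$ satisfying Condition 1,*
$$\|\hat\Sigma-\Sigma_\kappa\|^2\ge c(b\lambda_0^2)^{3/4}.$$
2. *Let $9\le s\le n$ and $p\ge Cn\log^3n$. There is $\Sigma^*\in\mathcal U(s)\cap\mathcal C_{\kappa^*}$, satisfying Condition 2, such that every $A$ in Condition 3 obeys*
$$\|A-\Sigma_\kappa\|^2\ge c\,\ell^3.$$

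*Proof.* See Appendix F. ∎

Here $\kappa^*$ may be arbitrarily close to $\kappa$. Take the usual $\lambda$, and let $Cn\log^3n\le p\le\exp(n^{1-\epsilon})$ for some $\epsilon>0$. Table 1 collects the resulting rates for $b$ and $s$ in the ranges of Theorem 2.4.

**Table 1.** Worst-case excess loss for fixed $\kappa>1$.

| True matrix | Two-step estimator | RWS |
|---|---|---|
| $\mathcal U(s)\cap\mathcal C_\kappa$ (known case) | $O(s\log p/n)$ | $O(s\log p/n)$ |
| $\mathcal B(b)$ | $O(b\log p/n)$ | $\asymp(b\log p/n)^{3/4}$ |
| $\mathcal U(s)$ with Condition 2 | $O(s\log p/n)$ | $\asymp(\log s/\log n)^3$ |

Over the whole of $\mathcal U(s)$, the worst-case excess loss of RWS lies between $c\ell^3$ and $C\ell^2$. It therefore tends to zero if and only if $\log s=o(\log n)$.

In Theorem 2.4, the approximation error $\|\Sigma_\kappa-\Sigma^*\|^2$ is of constant order. One might hope that RWS at least estimates $\Sigma^*$ well when this error is negligible. The next theorem rules that out.

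**Theorem 2.5.** *There are absolute constants $c,C$ with the following property. Let $37\le s\le n$, $2\le\kappa\le n$, $0<\zeta<1$ and*
$$\log p\ge C\{e^{C/\ell}+\log(1/\zeta)\}\log s.$$
*Then there is $\Sigma^*\in\mathcal U(s)$, with condition number at most $1.01\kappa$ and $\|\Sigma_\kappa-\Sigma^*\|^2\le\zeta$, such that every $A$ in Condition 3 obeys*
$$\|A-\Sigma^*\|^2\ge c\,\kappa^{-2}e^{-C/\ell}.$$

*Proof.* See Appendix G. ∎

**Remark 1.** Take $\zeta=1/n$, so that $\|\check\Sigma-\Sigma^*\|^2=O(s\log p/n)$ by Lemma 2.1.

If $s=\lceil n^a\rceil$ with $0<a<1$, we may take $\log p\asymp\log^2n$. The two-step estimator is then consistent for $\Sigma^*$, while the loss of RWS is at least $c(a)\kappa^{-2}$. This matches Theorem 2.3(3). On these nearly feasible matrices, RWS keeps the usual rate if and only if $\kappa\gtrsim\sqrt{n/(s\log p)}$.

If instead $\kappa$ is fixed and $s=s(\epsilon)$ is a large constant, we may take $\log p\asymp n^\epsilon$. The two-step loss is then $O(n^{-1+\epsilon})$, and the RWS loss is at least $cn^{-\epsilon}$.

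### 2.4 Extensions

Wang and Ma (2025) also propose adaptive weights and nonconvex penalties. By Condition 3(c), these variants obey Theorems 2.4(2) and 2.5 whenever they return at most $n$ nonzero entries per row on average.

The lower bounds of Theorem 2.4 also pass to the inverse, which is what discriminant analysis and portfolio selection use. Let $A\in\mathcal C_\kappa$ be nonzero and put $\varepsilon=\|A-\Sigma_\kappa\|$. Then $\|A\|_{\rm op}\le\kappa\|A\|\le\kappa(1+\varepsilon)$. The identity $A-\Sigma_\kappa=A(\Sigma_\kappa^{-1}-A^{-1})\Sigma_\kappa$ gives
$$\|A^{-1}-\Sigma_\kappa^{-1}\|\ge\frac{\varepsilon}{\kappa(1+\varepsilon)}.$$

## 3 Least favourable covariance structures

The cone $\mathcal C_\kappa$ is invariant under rotations, but the penalty is not. Both constructions use this fact to keep $\Sigma^*$ sparse while spreading its correction over a very large number of small entries.

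**Example 1 (a rotated cycle).** Fix $1<\kappa<\kappa^*$, and put
$$g(\theta)=1-g_1+g_1\cos\theta,\qquad g_1=(1-1/\kappa^*)/2.$$
Given integers $k\ge1$ and $m\ge0$, let $D=4^m$ and $M=3k\lfloor p/(3kD)\rfloor$. Let $B$ be the $M\times M$ circulant matrix with diagonal $1-g_1$ and entries $g_1/2$ at cyclic distance one. Its eigenvalues are $g(2\pi t/M)$. Let $\alpha,\beta$ be its truncation levels.

The matrix
$$V=\frac12\begin{pmatrix}-1&-1&-1&-1\\1&-1&-1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}$$
is orthogonal and satisfies $V^2=V^\top$, so $V^3=I$. For $t\in\mathbb Z_M$, put $G_t=\bigotimes_{l=1}^mV^{\lfloor(t+l)/k\rfloor}$. Let $G$ be block diagonal with blocks $G_t$, and define
$$\Sigma^*=G(B\otimes I_D)G^\top\ \oplus\ \tfrac12(\alpha+\beta)I_{p-MD}.$$
Applying one sparse rotation at each step is the clock construction of Feynman and Kitaev (Kitaev et al., 2002).

For a matrix $A$, let $A_{\mathcal S}$ keep the $D\times D$ blocks $(t,t')$ whose cyclic distance lies in $[k,2k]$, and set all other entries to zero.

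**Lemma 3.1.** *There are constants $k_0,c_0,K$, depending only on $\kappa$ and $\kappa^*$, such that the following hold when $k\ge k_0$ and $p\ge6k_0kD$.*

1. *$\Sigma^*$ has spectrum in $[1/\kappa^*,1]$ and at most $1+2\cdot4^{\lceil m/k\rceil}$ nonzero entries per row. After a permutation of coordinates, its bandwidth is at most $3D-1$.*
2. *For $t\ge1/k$, the proportion of its eigenvalues within $t$ of $\{\alpha,\beta\}$ is at most $Kt$. Also $\|\Sigma_\kappa-uI\|\ge2c_0$ for every real $u$.*
3. *If $A$ is symmetric and $\|A-\Sigma_\kappa\|\le c_0k^{-3/2}$, then $\|A_{\mathcal S}\|_1\ge c_0\sqrt D/k$.*

*Proof.* See Appendix D. ∎

**Example 2 (hidden eigenvalues).** Let $\Gamma$ be a connected 18-regular graph with $N$ vertices and edge set $E$, whose second largest adjacency eigenvalue is at most $2\sqrt{17}$. Lubotzky et al. (1988) construct such a graph for every large prime $r\equiv1\pmod4$, with $N\asymp r^3$ and girth at least $2\log_{17}r$. By the prime number theorem for progressions, $N$ can be prescribed up to an absolute constant factor, with girth at least $c\log N$.

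Let $q\ge2$ be a power of two, and let $F$ be a $q\times q$ orthogonal matrix with entries $\pm q^{-1/2}$. Put
$$Q=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}.$$
For $y\subseteq E$, let $Q_y$ act on $(\mathbb R^{2q})^{\otimes E}$ as $Q$ on the factors in $y$ and as the identity on the others. Let $H$ be the block matrix whose $(u,v)$ block is $Q_{\{e\}}/18$ if $e=uv$ is an edge, and zero otherwise. Its order is $p_1=N(2q)^{9N}$.

This is a matrix version of the $\mathbb Z/2$-homology cover of $\Gamma$. Arzhantseva et al. (2012) used such covers to separate coarse embeddability from property A. The reduction to signed adjacency matrices in our proof is the one used for graph lifts by Bilu and Linial (2006).

**Lemma 3.2.** *The matrix $H$ has zero diagonal, $18q$ nonzero entries per row, and $\|H\|_{\rm op}\le1$. Moreover:*

1. *The proportion of its eigenvalues above $0.99$ is at most $e^{-N/3}$.*
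2. *There is a correlation matrix $\Lambda$ with $H\Lambda=\Lambda$. For $1\le k<\operatorname{girth}(\Gamma)$, it splits as $\Lambda_1+\Lambda_2$. Every row of $\Lambda_1$ has squared length at most $19^k$. The matrix $\Lambda_2$ satisfies $\|\Lambda_2\|_{\max}\le q^{-k/2}$ and vanishes on the diagonal and on the support of $H$.*

*Proof.* See Appendix E. ∎

## 4 Concluding remark

The optimal rate of the RWS estimator depends on the true matrix obeying the condition number bound. When $\kappa$ is chosen for numerical reasons, a sparse and well-conditioned estimate can be far less accurate than a dense one, and the two-step estimator has the better worst-case guarantee. If sparsity is essential, any $\kappa\gtrsim\sqrt{n/(s\log p)}$ preserves the usual rate by Theorem 2.3(3).

Our results are worst-case statements. The constants in Theorem 2.4 are small when $\kappa$ is large, and Theorem 2.5 needs a very large dimension. Two questions remain open. Without Condition 2, we locate the exponent of $\ell$ only between 2 and 3. For banded matrices, our lower bound does not cover penalty levels that violate Condition 1.

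# Appendix

## A Proof of Lemma 2.1

Put $W=\tilde\Sigma_n-\Sigma^*$ and $\Delta=\hat\Sigma-A$. The objective in (2.1) is 1-strongly convex, so its value at $A$ exceeds its minimum by at least $\|\Delta\|^2/2$. Expanding the squares gives
$$\mathcal E(\hat\Sigma)-\mathcal E(A)\le2\langle W,\Delta\rangle+2\lambda(\|A\|_1-\|\hat\Sigma\|_1)-\|\Delta\|^2. \tag{A.1}$$
Apart from the factor $1/p$, each entry contributes at most $4\lambda|\Delta_{ij}|-\Delta_{ij}^2\le4\lambda^2$ to the right side. An off-diagonal entry also contributes at most $2\lambda(|\Delta_{ij}|+|a_{ij}|-|\hat\sigma_{ij}|)\le4\lambda|a_{ij}|$. This proves (2.3).

Let $T$ be the soft-thresholded pilot. Each row of $T-\Sigma^*$ has at most $s$ nonzero entries, each at most $2\lambda$ in absolute value. Apply (A.1) with pilot $T$, penalty zero and $A=\Sigma_\kappa$. With $\Delta=\check\Sigma-\Sigma_\kappa$, we get
$$\mathcal E(\check\Sigma)\le2\langle T-\Sigma^*,\Delta\rangle-\|\Delta\|^2\le\|T-\Sigma^*\|^2\le4s\lambda^2.\qquad∎$$

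## B Proof of Proposition 2.2

Let $J_k$ be the probability density on $[-\pi,\pi]$ proportional to $\{\sin(\lceil k/3\rceil t/2)/\sin(t/2)\}^6$. This Jackson kernel is an even trigonometric polynomial of degree less than $k$. If $\tau$ has density $J_k$, then
$$\mathbb E|\tau|^j\le Ck^{-j},\qquad j=1,\dots,4 \tag{B.1}$$
(DeVore and Lorentz, 1993, Chapter 7). For any bounded measurable $\psi$, the function $\mathbb E\,\psi(\cos(\theta+\tau))$ is a polynomial in $\cos\theta$ of degree less than $k$.

Choose a polynomial $P$ of degree at most $k$ with $P'(\cos\theta)=\mathbb E\,\phi'(\cos(\theta+\tau))$, and put $r=\phi-P$. The function $\phi'(\cos\theta)$ has total variation at most $2v$ on the circle. Hence
$$\sup|r'|\le v,\qquad\int_{-1}^1|r'|\le\int_0^\pi|r'(\cos\theta)|\,d\theta\le2v\,\mathbb E|\tau|\le Cv/k.$$
Since $P(H)$ has bandwidth at most $kb$, it suffices to prove the bound for $r(H)$.

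Let $R(x)=\int_{-1}^x|r'|$. Then $0\le R\le Cv/k$, and
$$\{r(x)-r(y)\}^2\le v\{R(x)-R(y)\}(x-y). \tag{B.2}$$
If Hermitian matrices $H$ and $H'$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,w_j)$, then for any real functions $\psi_1,\psi_2$,
$$\langle\psi_1(H)-\psi_1(H'),\psi_2(H)-\psi_2(H')\rangle=\frac1p\sum_{i,j}\{\psi_1(x_i)-\psi_1(y_j)\}\{\psi_2(x_i)-\psi_2(y_j)\}\,|\bar u_i^\top w_j|^2.$$
When both spectra lie in $[-1,1]$, (B.2) therefore gives
$$\|r(H)-r(H')\|^2\le v\langle R(H)-R(H'),H-H'\rangle.$$

Take $H'=UHU^{-1}$ with $U=\operatorname{diag}(e^{\mathrm ij\theta})_{j\le p}$. Then $\psi(H')_{ij}=e^{\mathrm i(i-j)\theta}\psi(H)_{ij}$ for every $\psi$. The last inequality, the bandwidth of $H$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}\frac1p\sum_{i,j}r(H)_{ij}^2\,|1-e^{\mathrm i(i-j)\theta}|^2&\le\frac vp\sum_{i,j}R(H)_{ij}H_{ij}\,|1-e^{\mathrm i(i-j)\theta}|^2\\&\le vb^2\theta^2\|R(H)\|\,\|H\|\le\frac{Cv^2b^2\theta^2}{k}.\end{aligned}$$
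Average over $\theta\in[0,2/(kb)]$. The right side is at most $Cv^2k^{-3}$. If $|i-j|>kb$, the average of $|1-e^{\mathrm i(i-j)\theta}|^2$ is $2(1-\sin x/x)$ with $x=2|i-j|/(kb)>2$, which is at least 1. ∎

## C Proof of Theorem 2.3

*Part 1.* Proposition 2.2 applies to $\Sigma_\kappa=f(\Sigma^*)$ with $v\le2$. The region $2^lkb<|i-j|\le2^{l+1}kb$ has at most $2^{l+1}kb$ entries per row. By the Cauchy–Schwarz inequality,
$$\frac1p\sum_{|i-j|>kb}|(\Sigma_\kappa)_{ij}|\le C\sum_{l\ge0}(2^lkb)^{1/2}(2^lk)^{-3/2}\le\frac{C\sqrt b}k.$$
Taking $A=\Sigma_\kappa$ in (2.3) gives $\mathcal E(\hat\Sigma)\le C(kb\lambda^2+\lambda\sqrt b/k)$. Now choose $k=\lceil(b\lambda^2)^{-1/4}\rceil$.

*Part 2.* Put $k=\lfloor\eta/\ell\rfloor$. If $k=0$, then $\ell>\eta$, and (2.3) with $A=\alpha I$ gives $\mathcal E(\hat\Sigma)\le5$, which suffices. Assume $k\ge1$, and define the polynomial $P$ by
$$P(\cos\theta)=\mathbb E f(\cos(\theta+\tau)),\qquad\tau\sim J_k.$$
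It maps $[-1,1]$ into $[\alpha,\beta]$, so $A=P(\Sigma^*)$ is feasible. Each row of $A$ has at most $s^k\le n^\eta$ nonzero entries.

Fix $x=\cos\theta$. Let $d$ be its distance to $\{\alpha,\beta\}$, and let $\chi$ be the indicator that $x\in[\alpha,\beta]$. The variable $Y=\cos(\theta+\tau)$ satisfies $|Y-x|\le|\tau|$ and $|\mathbb EY-x|\le Ck^{-2}$. The function $f'-\chi$ is bounded by 1 and vanishes within distance $d$ of $x$, so
$$|f(Y)-f(x)-\chi(Y-x)|\le(|\tau|-d)_+\le\min\{|\tau|,\tau^4/d^3\}.$$
By (B.1),
$$|P(x)-f(x)|\le C\chi k^{-2}+Ck^{-1}(1+kd)^{-3}.$$
Since $|f(x)-x|=(1-\chi)d$, it follows that
$$\{P(x)-x\}^2-\{f(x)-x\}^2\le Ck^{-4}+Ck^{-2}(1+kd)^{-2}.$$

Averaging over the eigenvalues of $\Sigma^*$ gives $\mathcal E(A)\le Ck^{-2}$. Under Condition 2, since $1/k\ge\ell$, the average of $(1+kd)^{-2}$ is at most
$$\frac Kk+\sum_{l\ge0}4^{-l}\,\frac{2^{l+1}K}{k}=\frac{5K}k,$$
so $\mathcal E(A)\le CKk^{-3}$. The remaining terms in (2.3) are at most $C\lambda^2s^k\le Cn^{-\eta}\le C_\eta\ell^3$. Finally, $k\ge\eta/(2\ell)$ and $\ell\le1$.

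*Part 3.* Use (2.3) with the linear shrinkage $A=(1-1/\kappa)\Sigma^*+I/\kappa$. It has spectrum in $[1/\kappa,1]$, at most $s$ nonzero entries per row, and $\|A-\Sigma^*\|\le1/\kappa$. ∎

## D Proof of Lemma 3.1

Constants in this appendix depend only on $\kappa$ and $\kappa^*$. The hypotheses give $p/2\le MD\le p$ and $M\ge3k_0k$.

*Part 1.* The spectrum is clear from the definition. The $(t,t')$ block of $\Sigma^*$ is $B_{tt'}G_tG_{t'}^\top$. At most $\lceil m/k\rceil$ tensor factors of $G_{t+1}G_t^\top$ differ from the identity, which gives the row count. If the blocks are listed in the order $0,1,-1,2,-2,\dots$, cyclic neighbours are at most two places apart. This gives the bandwidth.

*Part 2.* The padding eigenvalue $(\alpha+\beta)/2$ contributes nothing to (2.2). Hence $\Sigma^*$ has the same truncation levels as $B$, and
$$\Sigma_\kappa=G(f(B)\otimes I_D)G^\top\oplus\tfrac12(\alpha+\beta)I.$$
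The function $u\mapsto\int(u-g)_+-\kappa\int(g-\kappa u)_+$ is strictly increasing. It is negative at $1/\kappa^*$ and positive at $1/\kappa$. Equation (2.2) for $B$ is its Riemann sum, so $\alpha$ converges to its root as $M\to\infty$.

For large $k_0$ there are therefore angles $0<\theta_1<\theta_2<\pi$ with $g(\theta_1)=\beta$ and $g(\theta_2)=\alpha$. They are bounded away from each other and from $0$ and $\pi$.

For small $t$, the angles at which $g$ is within $t$ of $\{\alpha,\beta\}$ form four arcs of length at most $Ct$. These contain a proportion at most $C(t+1/M)$ of the grid points, which proves the first claim. For the second, a proportion at least $c$ of the eigenvalues of $\Sigma_\kappa$ equals $\alpha$, a proportion at least $c$ equals $\beta$, and $\beta-\alpha\ge c$.

*Part 3.* Let $h(\theta)=f(g(\theta))$. Integration by parts gives its Fourier coefficients for $j\ne0$:
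$$\hat h(j)=\frac{g_1}{\pi j}\int_{\theta_1}^{\theta_2}\sin\theta\sin j\theta\,d\theta=\frac{g_1}{\pi j^2}\big(\sin\theta_1\cos j\theta_1-\sin\theta_2\cos j\theta_2\big)+O(|j|^{-3}).$$
The frequencies $2\theta_1$, $2\theta_2$ and $\theta_2\pm\theta_1$ are bounded away from $2\pi\mathbb Z$. So the mean square of the bracket over $k\le j\le2k$ is $(\sin^2\theta_1+\sin^2\theta_2)/2+O(1/k)$.

For $|j|\le M/2$, the entry of the circulant $f(B)$ at lag $j$ is
$$h_j=\sum_{l\in\mathbb Z}\hat h(j+lM)=\hat h(j)+O(M^{-2}).$$
For large $k_0$ we conclude that
$$|h_j|\le Cj^{-2}\quad(1\le|j|\le M/2),\qquad\sum_{j=k}^{2k}h_j^2\ge ck^{-3}. \tag{D.1}$$

If $k\le j\le2k$, every tensor factor of $G_{t+j}G_t^\top$ is $V$ or $V^2$, so all its entries are $\pm D^{-1/2}$. Thus $T=(\Sigma_\kappa)_{\mathcal S}$ satisfies
$$\|T\|^2\ge ck^{-3},\qquad\|T\|_{\max}\le Ck^{-2}D^{-1/2}.$$
For small $c_0$, the hypothesis gives $\|A-\Sigma_\kappa\|\le\|T\|/2$. Since $\langle\Sigma_\kappa,T\rangle=\|T\|^2$, we obtain
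$$\tfrac12\|T\|^2\le\langle A,T\rangle\le\|T\|_{\max}\|A_{\mathcal S}\|_1,$$
and the claim follows. ∎

## E Proof of Lemma 3.2

The diagonal and the row count are immediate. The matrix $Q$ has eigenvalues $\pm1$, each with multiplicity $q$. Diagonalizing every tensor factor shows that $H$ is orthogonally similar to a direct sum of the matrices $A_\sigma$, $\sigma\in\{\pm1\}^E$, each occurring equally often. Here $A_\sigma$ is the adjacency matrix of $\Gamma$ with edge signs $\sigma$, divided by 18. In particular $\|H\|_{\rm op}\le1$.

*Part 1.* Suppose $x^\top A_\sigma x>0.99$ for a unit vector $x$. Write $x=\xi\circ a$ with $\xi\in\{\pm1\}^N$ and $a\ge0$. Put $w=\mathbf 1/\sqrt N$, and let $A_+$ be the unsigned matrix. Since $2\sqrt{17}/18<1/2$,
$$0.99<a^\top A_+a\le\tfrac12+\tfrac12(a^\top w)^2.$$
Hence $|a-w|^2\le2-2(a^\top w)^2<0.04$. Thus $|x-\xi/\sqrt N|<0.2$, and
$$\xi^\top A_\sigma\xi/N>0.99-0.4>1/2.$$
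For fixed $\xi$ and uniformly random $\sigma$, the left side is the mean of $9N$ independent signs. By Hoeffding's inequality and a union bound over $\xi$, the proportion of $\sigma$ with $\gamma_{\max}(A_\sigma)>0.99$ is at most $2^Ne^{-9N/8}\le e^{-N/3}$.

*Part 2.* For $y\subseteq E$, let $\partial y$ be the set of vertices of odd degree in $y$. Define the $(u,v)$ block of $\Lambda$ by
$$\Lambda_{uv}=\sum_{y:\ \partial y=\{u\}\triangle\{v\}}Q_y.$$
On the summand indexed by $\sigma$, this block becomes $\sum_y\prod_{e\in y}\sigma_e$. That is a character sum over a coset of the cycle space $\mathcal Z=\{y:\partial y=\emptyset\}$.

If the character is nontrivial on $\mathcal Z$, the sum vanishes. Otherwise there is $\xi\in\{\pm1\}^N$ with $\sigma_{uv}=\xi_u\xi_v$ on every edge. The summand of $\Lambda$ is then $|\mathcal Z|\,\xi\xi^\top$, and $A_\sigma\xi=\xi$. Therefore $\Lambda\succeq0$ and $H\Lambda=\Lambda$.

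Since $Q$ has zero diagonal, an entry of $Q_y$ can be nonzero only if its row and column indices differ in exactly the factors in $y$. So the matrices $Q_y$ have disjoint supports, and $\Lambda$ has unit diagonal.

Let $\Lambda_1$ collect the terms with $|y|\le k$, and $\Lambda_2$ the others. The nonzero entries of $Q_y$ are $\pm q^{-|y|/2}$, which gives the claims about $\Lambda_2$. A set $y$ occurring in $\Lambda_1$ contains no cycle and has at most two odd vertices. It is therefore a path from $u$ to $v$, possibly empty. At most $19^k$ paths of length at most $k$ start at $u$, and the rows of each $Q_y$ are unit vectors. This gives the claim about $\Lambda_1$. ∎

## F Proof of Theorem 2.4

We begin with two properties of the RWS estimator.

**Lemma F.1.** *Let $\Phi$ be a correlation matrix and put $\Psi=\mathbf 1\mathbf 1^\top-\Phi$. Under Condition 1,*
$$\tfrac\lambda2\|\hat\Sigma\circ\Psi\|_1\le\langle\Sigma^*-\hat\Sigma,\hat\Sigma\circ\Psi\rangle. \tag{F.1}$$

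*Proof.* Suppose $uI\preceq\hat\Sigma\preceq\kappa uI$. The Schur product theorem, applied to $\hat\Sigma-uI$ and $\kappa uI-\hat\Sigma$, shows that $\hat\Sigma\circ\Phi\in\mathcal C_\kappa$. Hence $\hat\Sigma-t\,\hat\Sigma\circ\Psi$ is feasible for $t\in[0,1]$. The entries of $\Psi$ lie in $[0,2]$, and the right derivative of the objective at $t=0$ is nonnegative. This gives
$$\lambda\|\hat\Sigma\circ\Psi\|_1\le\langle\tilde\Sigma_n-\hat\Sigma,\hat\Sigma\circ\Psi\rangle.$$
Since $\Psi$ has zero diagonal, Condition 1 yields (F.1). ∎

**Lemma F.2.** *Let $\|\Sigma^*\|_{\rm op}\le1$, $0<\delta\le1$ and $p\ge8\kappa^4n/\delta^2$. Suppose $A$ satisfies Condition 3 and $\|A\|\le2$. Then either $\|A\|_1\le16\kappa^4\sqrt n/\delta^2$, or $\|A-uI\|\le\delta$ for some $u$.*

*Proof.* In case (c), $\|A\|_1\le\sqrt n\|A\|\le2\sqrt n$.

In case (a), take $\Phi=I$ in (F.1) and put $x=\|A\circ\Psi\|$. Then $\frac\lambda2\|A\|_1\le x-x^2\le\frac14$, so $\|A\|_1\le\sqrt n/2$.

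In case (b), we may assume $\kappa'=\kappa$, because the bounds below increase with $\kappa$. Put $w=\kappa\operatorname{Tr}(\tilde\Sigma_n)/p\le2\kappa$. The matrix $A$ minimizes
$$L(X)=\tfrac12\|X\|^2-\langle\tilde\Sigma_n,X\rangle+\lambda\|X\|_1$$
over $\mathcal C_\kappa$. Let $u=\gamma_{\min}(A)$. Then $\|A\|^2\ge u^2+\|A-uI\|^2$. Since the pilot is positive semidefinite, $\langle\tilde\Sigma_n,A\rangle\le uw$. Hence
$$L(A)\ge-\tfrac12w^2+\tfrac12\|A-uI\|^2+\lambda\|A\|_1. \tag{F.2}$$
Comparing with $L(0)=0$ gives $\lambda\|A\|_1\le2\kappa^2$.

Next let $\Pi$ be the orthogonal projection onto the range of $\tilde\Sigma_n$. Its rank is at most $n$, so $\|\Pi\|_1\le\|\Pi\|_F\le\sqrt n$. The feasible matrix $X=w\{I+(\kappa-1)\Pi\}$ satisfies
$$L(X)\le-\tfrac12w^2+\tfrac12w^2\kappa^2n/p+\lambda w\kappa\sqrt n.$$
Comparing with (F.2) gives
$$\|A-uI\|^2\le4\kappa^4n/p+4\kappa^2\lambda\sqrt n.$$
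If $\lambda\le\delta^2/(8\kappa^2\sqrt n)$, this is at most $\delta^2$. Otherwise $\|A\|_1\le2\kappa^2/\lambda\le16\kappa^4\sqrt n/\delta^2$. ∎

*Proof of part 1.* Use Example 1. Let $D$ be the largest power of four with $3D-1\le b$, so that $b/12\le D\le b$. Let $k=\lceil C_1(D\lambda_0^2)^{-1/4}\rceil$, where $C_1\ge k_0$ is chosen below. The assumption on $p$ allows us to apply Lemma 3.1. After a permutation, under which RWS is equivariant, $\Sigma^*\in\mathcal B(b)$.

Let $t(i)$ be the block containing coordinate $i$, with $t(i)=0$ on the padding. Put $\omega=2\pi/(3k)$ and
$$\Phi_{ij}=\cos\{\omega(t(i)-t(j))\}.$$
This is a correlation matrix. At lag $j$, the matrix $\Psi$ equals $1-\cos j\omega$. This is at most $C\min\{1,j^2/k^2\}$, and it is at least $3/2$ when $k\le|j|\le2k$. By (D.1),
$$\|\Sigma_\kappa\circ\Psi\|^2\le C\sum_{j\ge1}\min\{j^{-4},k^{-4}\}\le Ck^{-3},\qquad\|\Sigma^*\circ\Psi\|\le Ck^{-2}.$$

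Put $Z=\Sigma^*-\Sigma_\kappa$ and $z=g-h$. Since $\omega$ is a multiple of $2\pi/M$, the discrete Parseval identity gives
$$\langle Z,\Sigma_\kappa\circ\Psi\rangle=\frac{D}{2p}\sum_\theta\{z(\theta+\omega)-z(\theta)\}\{h(\theta+\omega)-h(\theta)\},$$
where $\theta$ runs over the $M$ grid points. On each arc between consecutive points of $\{\pm\theta_1,\pm\theta_2\}$, either $z$ vanishes or $h$ is constant. So at most $CM/k$ summands are nonzero, and each is at most $\omega^2$. Hence $\langle Z,\Sigma_\kappa\circ\Psi\rangle\le Ck^{-3}$.

Suppose that $\Delta=\hat\Sigma-\Sigma_\kappa$ satisfies $\|\Delta\|\le c_0k^{-3/2}$. Since $\langle\Delta,\Delta\circ\Psi\rangle\ge0$, the right side of (F.1) is at most
$$\langle Z,\Sigma_\kappa\circ\Psi\rangle+\|\Delta\|\big(\|\Sigma^*\circ\Psi\|+2\|\Sigma_\kappa\circ\Psi\|\big)\le Ck^{-3}.$$
By Lemma 3.1(3), the left side is at least $\lambda_0c_0\sqrt D/(2k)$. Thus $C_1^2\le\lambda_0\sqrt D\,k^2\le C$, with $C$ independent of $C_1$. For large $C_1$ this is a contradiction. Therefore $\|\Delta\|^2>c_0^2k^{-3}\ge c(b\lambda_0^2)^{3/4}$.

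*Proof of part 2.* We may assume $c_0\le1$. Put $R=16\kappa^4\sqrt n/c_0^2$ and $d=\lfloor\log_4\{(s-1)/2\}\rfloor\ge1$. In Example 1, let $m$ be the least integer with $2^m\ge C_2\sqrt n\log n$, and let $k=\max\{k_0,\lceil m/d\rceil\}$.

Since $k\le k_0+m$, a large constant $C_2$ ensures $c_0\sqrt D/k>R$. We also have
$$1/\ell\le k\le C/\ell,\qquad6k_0kD\le Cn\log^3n.$$
By Lemma 3.1, $\Sigma^*$ belongs to $\mathcal U(s)\cap\mathcal C_{\kappa^*}$ and satisfies Condition 2.

Suppose that $A$ satisfies Condition 3 and $\|A-\Sigma_\kappa\|<c_0k^{-3/2}$. Then $\|A\|\le2$. By Lemma 3.1(2), $A$ is at distance more than $c_0$ from every multiple of $I$. Lemma F.2 with $\delta=c_0$ gives $\|A\|_1\le R$, which contradicts Lemma 3.1(3). Hence $\|A-\Sigma_\kappa\|^2\ge c_0^2k^{-3}\ge c\,\ell^3$. ∎

## G Proof of Theorem 2.5

Let $q$ be the largest power of two with $18q+1\le s$. Then $q\ge2$ and $\log q\ge c\log s$. Put $R=6400\kappa^4\sqrt n$, and let $k$ be the least positive integer with $q^{k/2}\ge1600\kappa R$. Since $\kappa\le n$ and $\ell\le1$, we have $k\le C/\ell$.

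In Example 2, choose $\Gamma$ with girth greater than $k$ and
$$3\log(1/\zeta)\le N\le C\{e^{Ck}+\log(1/\zeta)\}.$$
Since $\log(2p_1)\le CN\log s$, the assumption on $p$ gives $p\ge2p_1$. It also gives $p\ge3200\kappa^4n$, because $e^{C/\ell}\log s\ge C\log n$.

Let $\Sigma^*$ be block diagonal, with $\lfloor p/(2p_1)\rfloor$ copies of
$$\frac1\kappa\Big\{I+\frac12(0.99I-H)\Big\}$$
followed by an identity matrix. The copies occupy a proportion $\rho\in[1/4,1/2]$ of the coordinates. The spectrum of $\Sigma^*$ lies in $[0.995/\kappa,1]$, so $\Sigma^*\in\mathcal U(s)$ and its condition number is at most $1.01\kappa$.

By Lemma 3.2(1), a proportion at most $e^{-N/3}\le\zeta$ of the eigenvalues lies below $1/\kappa$. Raising them to $1/\kappa$ produces a feasible matrix. Hence $\|\Sigma_\kappa-\Sigma^*\|^2\le\zeta$.

Let $A$ satisfy Condition 3 and put $\varepsilon=\|A-\Sigma^*\|$. We may assume $\varepsilon\le0.05$. The diagonal of $\Sigma^*$ is at most $3/4$ on the copies and equals 1 elsewhere, so for every $u$,
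$$\|\Sigma^*-uI\|^2\ge\rho(1-\rho)/16>0.01.$$
Lemma F.2 with $\delta=0.05$ therefore gives $\|A\|_1\le R$.

Place $\Lambda$, $\Lambda_1$ and $\Lambda_2$ on each copy and extend them by zero, keeping the same names. By Lemma 3.2(2),
$$\langle\Lambda,I\rangle=\rho,\qquad\langle\Lambda,\Sigma^*\rangle=0.995\rho/\kappa,\qquad\langle\Lambda_2,\Sigma^*\rangle=0.$$
Since $\Lambda\succeq0$,
$$\begin{aligned}\rho\,\gamma_{\min}(A)\le\langle\Lambda,A\rangle&=\langle\Lambda,\Sigma^*\rangle+\langle\Lambda_1,A-\Sigma^*\rangle+\langle\Lambda_2,A\rangle\\&\le0.995\rho/\kappa+19^{k/2}\varepsilon+q^{-k/2}R.\end{aligned}$$
By the choice of $k$ and $\rho\ge1/4$, this gives
$$\gamma_{\min}(A)\le0.9975/\kappa+4\cdot19^{k/2}\varepsilon.$$

On the other hand, the mean diagonal entry of $A$ over the identity block is at least $1-2\varepsilon$. As $A\in\mathcal C_\kappa$ and $\kappa\ge2$,
$$\gamma_{\min}(A)\ge\gamma_{\max}(A)/\kappa\ge1/\kappa-\varepsilon.$$
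Combining the two bounds gives $0.0025/\kappa\le5\cdot19^{k/2}\varepsilon$. Therefore $\varepsilon^2\ge c\,\kappa^{-2}19^{-k}\ge c\,\kappa^{-2}e^{-C/\ell}$. ∎
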